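# Committed Thompson Sampling Is Near-Minimax for Long-Term User-Defined Goals under Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile health interventions have lasting effects, and the goals that people set, such as keeping a streak, depend on whole trajectories. Existing guarantees for sharing data across users with personal goals either score each decision in isolation or apply to particular model classes. We study users who are served one after another and who share an arbitrary outcome model with a known prior. Each user brings a bounded utility over their trajectory and constraints on a finite set of interventions. We analyze *committed Thompson sampling*, which samples from the posterior conditioned on its earlier recommendations to the current user having been optimal. We prove that, for every prior, its worst-case Bayesian regret over adaptively chosen utilities and constraints is at most 256 times that of the best algorithm. The factor does not depend on the horizon, the number of users, or the size of the model. The guarantee extends to imitations of this rule, with a larger constant and an additive term linear in their excess log loss. We also show that posterior sampling once per user and posterior sampling once per step can each incur linear regret where constant regret is achievable.

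**Data and Code Availability.** This work is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects were involved.

## 1. Introduction

Health behavior change takes weeks or months, and an intervention delivered today alters what will work tomorrow. A prompt to walk can help to form a habit, but the response to such prompts also fades over time (Klasnja et al., 2019). People's goals are long-term as well. One person wants to accumulate 150 active minutes, another wants never to miss two days in a row, and a third will accept at most three notifications per week.

Mandyam et al. (2024) proposed a way to respect such differences while still pooling data. In their model, outcomes follow a law common to all users, and each user scores those outcomes with a personal utility. For linear outcomes and Lipschitz utilities, they give Thompson sampling (TS) a regret bound of the usual linear bandit order. That bound compares each recommendation with the best *immediate* recommendation, although both of their simulators have carry-over effects. They name richer outcome models and long-term dynamics as next steps, and suggest posterior sampling for reinforcement learning (PSRL) for the latter.

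One could answer this with a separate algorithm and analysis for each new model. However, behavioral models differ from study to study, and their priors carry information that a bound for an entire model class ignores. We ask instead whether a single rule shares data almost as well as possible *for every model and prior*, when users are free to define their goals.

We show that one does, in the sense of worst-case regret over goals. The rule adds one step to TS. While serving a user, it sets aside every model under which an earlier recommendation to that user would not have been chosen.

Our contributions are listed below. All assume a known prior, finitely many actions, utilities in $[0,1]$, and users served in sequence.

1. We prove that the worst-case Bayesian regret of committed Thompson sampling, over adaptively chosen utilities and action constraints, is within a factor of 256 of optimal for every prior (Theorem 1). No Markov, linear, or Lipschitz assumption is needed.
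2. We extend the guarantee to policies that approximately imitate optimal trajectories. The constant grows, and the excess log loss enters linearly (Theorem 2).
3. For Gaussian linear outcomes with a Gaussian prior and bounded history-dependent features, we give an explicit regret bound that does not depend on the number of outcomes (Theorem 3).
4. We show that neither PSRL nor per-step TS is within any constant factor of optimal (Theorem 4).

## 2. Related Work

Several papers study shared dynamics with varying known objectives. For tabular Markov decision processes (MDPs), Wu et al. (2021) allow adversarial preferences, Woo et al. (2026) allow agent-specific rewards, and Chen and Zhang (2026) allow episode-specific action sets. Kakade et al. (2020) treat Gaussian dynamics that are linear in known features. PSRL (Strens, 2000; Osband et al., 2013) was recently shown to attain the minimax leading-order rate in tabular and linear mixture MDPs under arbitrary priors (Goo and Hong, 2026). In these works, optimality refers to the hardest member of a model class. Our benchmark is the best guarantee available for the prior actually given.

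Other guarantees apply across model classes. Russo and Van Roy (2014) transfer the bounds of confidence-based algorithms to posterior sampling. For a fixed reward, the decision-estimation coefficient gives upper and lower bounds for any class, with a gap that depends on the size of the class (Foster et al., 2021). The closest prior-by-prior result we know is that of Sellke and Valiant (2026), who show that TS selects a suboptimal arm at most twice as often as any policy when arms are independent. Their result needs no worst case over goals, but it counts mistakes in a bandit. Ours concerns regret under arbitrary dependence and dynamics. We know of no earlier constant-factor guarantee at this generality.

The rule we analyze has clear precursors. Tarbouriech et al. (2023) choose actions by their probability of being optimal, given that the current state was reached by optimal actions. They prove tabular regret bounds for known transitions and handle independent Dirichlet transitions by a reduction. Our rule applies this conditioning to the user's entire history. It is also the "deluded" imitator of Ortega et al. (2021), which treats its own actions as evidence about the world, an effect usually studied as a failure (see also Swamy et al., 2022). Lee et al. (2023) show that a related form of supervised pretraining reproduces PSRL. Our contribution is the optimality guarantee and the separation from PSRL.

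Our proof borrows two ideas. Adversaries that leave the learner indifferent are linked to probability matching in prediction with expert advice by Gravin et al. (2016). Hellinger distance between trajectory laws gives horizon-free bounds for log-loss imitation in Foster et al. (2024).

## 3. Preliminaries

A cohort of $P$ users is served in sequence, each for $T$ steps, for a total of $N=PT$ decisions. User $i$ arrives with a context $s_i$, drawn independently from a known distribution. At step $t$ the algorithm recommends an action $a_t\in[A]$ and observes an outcome $y_t$. We write $h_t=(a_1,y_1,\dots,a_t,y_t)$ for the user's history and call $h_T$ the trajectory. The shared data $D_i$ consist of $s_i$ and the contexts and trajectories of all earlier users.

An unknown parameter $\theta\in\Theta$ is drawn once from a known prior. The outcome $y_t$ has density
$$p_\theta(y\mid D_i,h_{t-1},a_t)$$
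with respect to a fixed $\sigma$-finite measure. All spaces are standard Borel and all maps are jointly measurable. We assume nothing else about the model. In particular, it may include hidden states, habituation, and user-level random effects.

A **goal** is a pair $(U,S)$. The utility $U$ maps trajectories to $[0,1]$, and the constraint $S$ assigns a nonempty set $S(h)\subseteq[A]$ of allowed actions to each history. The utility may be an average of bounded per-step utilities or the indicator of a streak. The constraint may be a notification budget or a rule against exercise prompts after a poor night's sleep.

A **goal process** $g$ maps $D_i$ to the goal $(U_i,S_i)$ of user $i$. Goals may therefore react to the experience of earlier users. The algorithm sees each goal when the user arrives and must obey its constraints.

Given a goal, let $\pi_\theta$ be the optimal history-dependent policy under $\theta$, computed by backward induction with ties broken by lowest index. We call an agent that knows $\theta$ and follows $\pi_\theta$ the **oracle**, and write $V_i^\star(\theta)$ for its expected utility. The Bayesian regret and our benchmark are
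$$\mathrm{BR}(\mathrm{Alg},g)=\mathbb E\sum_{i=1}^P\big[V_i^\star(\theta)-U_i(h_T^{i})\big],\qquad \mathrm{BR}^\star=\sup_g\,\inf_{\mathrm{Alg}}\,\mathrm{BR}(\mathrm{Alg},g).$$
The infimum is over all randomized algorithms, including those tailored to the prior and to $g$. Hence no algorithm can guarantee regret below $\mathrm{BR}^\star$ for all goal processes.

## 4. Methods

We state the algorithm first and then its guarantees.

**Algorithm.** There are two standard ways to extend TS to long-term goals. *PSRL* draws one posterior sample $\tilde\theta$ per user and follows $\pi_{\tilde\theta}$ throughout. *Per-step TS* draws a new sample from the updated posterior at every step. The first cannot revise its sample in light of the current user's outcomes, while the second abandons plans before they pay off. Algorithm 1 updates on outcomes but keeps only the models that agree with its actions so far.

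> **Algorithm 1: Committed Thompson Sampling (CTS)**
>
> **Input:** prior and outcome model.
>
> For each user $i=1,\dots,P$, observe $s_i$ and $(U_i,S_i)$, and set $C\leftarrow\Theta$. Then, for $t=1,\dots,T$:
>
> 1. Sample $\tilde\theta$ from the posterior given $(D_i,h_{t-1})$, conditioned on $\tilde\theta\in C$. Omit the conditioning if $C$ has posterior probability zero.
> 2. Recommend $a_t=\pi_{\tilde\theta}(h_{t-1})$ and observe $y_t$.
> 3. Set $C\leftarrow\{\theta\in C:\pi_\theta(h_{t-1})=a_t\}$.

The set $C$ is reset for each user, so the posterior shared across users is the ordinary one. The algorithm has no tuning parameter and does not use $P$. When $T=1$, it is TS.

**Theoretical results.** Our main result converts any goal process that is hard for CTS into one that is hard for everyone.

**Theorem 1.** *Fix any outcome model, prior, $P$, $T$, and $A$. For every goal process $g$ there is a goal process $g'$, with constraints at least as strict as those of $g$, such that every algorithm satisfies $\mathrm{BR}(\mathrm{Alg},g')\ge \mathrm{BR}(\mathrm{CTS},g)/256$. In particular,*
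$$\mathrm{BR}^\star\le\sup_g \mathrm{BR}(\mathrm{CTS},g)\le 256\,\mathrm{BR}^\star .$$

It follows that CTS inherits the guarantees of other methods. Suppose that some algorithm has expected regret at most $B$ for every $\theta\in\Theta$ and every goal process. Then CTS has Bayesian regret at most $256B$ under every prior on $\Theta$, however that algorithm was designed or analyzed.

The proof is in Appendix A. The utility in $g'$ charges each action for the future regret that its information would remove, and the constraints cap the total charge. This leaves a competitor nothing to gain from clever exploration. The utility also rewards outcomes that make the actions already taken look optimal. That reward comes from a martingale that has the same mean under every policy that does not know $\theta$. For CTS, this martingale is exactly the likelihood ratio between the oracle's trajectory and its own. We can therefore compare whole trajectories at once, without losing a factor at each step.

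For a finitely supported prior, CTS needs one plan per model and user. In general, we do not know how to sample from the conditioned posterior efficiently. However, the action distribution $q(a\mid h)$ of CTS equals the conditional law of the oracle's next action given its history (Lemma 1). It is thus the target of next-action prediction on simulated oracle trajectories. For any policy $x$, define the excess log loss for user $i$ as
$$\varepsilon_i=\mathbb E_\star\sum_{t=1}^T\log\frac{q(a_t\mid h_{t-1})}{x(a_t\mid h_{t-1})},$$
where $\mathbb E_\star$ averages over the oracle's trajectory with $\theta$ drawn from the posterior given $D_i$.

**Theorem 2.** *Fix any outcome model, prior, and goal process $g$. Suppose that $\mathrm{Alg}$ serves user $i$ with a policy that is determined by $D_i$, obeys $S_i$, and has excess log loss $\varepsilon_i$. Then*
$$\mathrm{BR}(\mathrm{Alg},g)\le 1024\,\mathrm{BR}^\star+220\,\mathbb E\sum_{i=1}^P\varepsilon_i,$$
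*where the expectation is over the data generated by $\mathrm{Alg}$ under $g$.*

This is also proved in Appendix A.

## 5. Examples

We now derive a rate for the linear outcome model and compare CTS with the two baselines.

### 5.1 Linear Outcomes with Carry-Over Effects

Following Mandyam et al. (2024), suppose there are $M$ outcomes with
$$[y_t]_m=\phi_t^\top\theta_m+z_{t,m}.$$
The noise variables $z_{t,m}$ are independent standard Gaussians, and the parameters $\theta_m\sim\mathcal N(0,\lambda^{-1}I_d)$ are independent. We let $\phi_t$ be any known function of $(D_i,h_{t-1},a_t)$ with $\|\phi_t\|_2\le1$. For example, it may contain a clipped previous step count and a scaled notification count.

**Theorem 3.** *In this model, for $A\ge2$ and every goal process $g$,*
$$\mathrm{BR}(\mathrm{CTS},g)\le 1+2\sqrt{d\,\big(N\log A+P\log 2P\big)\log\Big(1+\frac{N}{\lambda d}\Big)}.$$
*If $A=2$, $\lambda=1$, $M\ge T-1\ge1$, and $P\ge dT$, there are features for which $\mathrm{BR}^\star\ge c_0\sqrt{dN}$, where $c_0>0$ is a universal constant.*

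The proof is in Appendix B. The upper bound measures regret against the best long-term policy, with each user's total utility in $[0,1]$. It allows discontinuous utilities and does not involve $M$. In the same units, the bound of Kakade et al. (2020) for additive costs is $\widetilde O(\sqrt{d(d+M+T)N})$, although theirs is frequentist and allows infinite action sets.

### 5.2 Comparison with Baselines

Each baseline fails on a single goal that is shared by all users and imposes no constraints.

**Theorem 4.** *For every $P$ and each of the following algorithms, there are a finite two-action model, a prior with $\mathrm{BR}^\star\le1$, and a fixed unconstrained goal on which the algorithm has Bayesian regret at least $P/4$:*

*(a) PSRL, with $T=2$;*

*(b) per-step TS, with $T=\lceil\log_2P\rceil+2$.*

In (a), the first outcome nearly reveals which intervention suits the user, but PSRL trusts its earlier sample instead. Part (b) adapts the familiar chain example (Russo et al., 2018; Tarbouriech et al., 2023), in which nothing is learned unless a program is followed to its end. Appendix C gives the details. By Theorem 1, CTS has regret at most 256 in both models, for every goal process.

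## 6. Discussion

We have shown that one sampling rule is near-minimax for long-term user-defined goals under every known prior. The proof also works when users' regrets are given arbitrary fixed nonnegative weights (Appendix A.2). CTS is therefore near-minimax simultaneously for each fixed subgroup of users, and for the last user alone, which is a form of simple regret.

Theorem 1 compares worst cases, and another method can be much better on a particular goal. Action constraints are also an essential part of the benchmark, as a variant of the revealing-action example of Russo and Van Roy (2018) shows. Let $T=1$ and let $\theta$ be uniform on $\{0,1\}^P$. For user $i$, two actions are guesses of $\theta_i$ and reveal that bit, while a third reveals all of $\theta$. If only correct guesses are rewarded, TS has regret $P/2$. Without constraints, using the third action once guarantees regret at most 1.

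Several questions remain open. Our theorems do not cover users whose trajectories overlap in time, or a misspecified prior. Theorem 2 needs small log loss on the data produced by the deployed policy, and we do not show how to train such a policy. We have also not optimized the constants.

## Appendix A. Bayesian Regret Proof

We prove Theorems 1 and 2 together. We ignore data whose marginal likelihood is zero or infinite, since such data have probability zero under every algorithm. Every object below is built from integrals and finite comparisons, and so is jointly measurable in the data.

### A.1 A Single User

Fix $D_i$ and the goal $(U,S)$. Let $\rho_t$ be the posterior given $(D_i,h_t)$, which does not depend on the algorithm that produced the data.

A *policy* $x(a\mid h)$ obeys $S$ and does not depend on $\theta$. We write $\mathbb P_x$ for the law of its trajectory when $\theta\sim\rho_0$, and $\mathbb P_\star$ for that of the oracle. The regret of $x$ is $R(x)=\mathbb E_\star U-\mathbb E_xU\in[0,1]$.

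Let $C_0=\Theta$ and $C_t=\{\theta:\pi_\theta(h_{j-1})=a_j\text{ for all }j\le t\}$. This set is determined by $(h_{t-1},a_t)$. The policy of CTS is
$$q(a_t\mid h_{t-1})=\frac{\rho_{t-1}(C_t)}{\rho_{t-1}(C_{t-1})}$$
whenever the denominator is positive. Define $L_0=1$ and
$$L_t=\prod_{j=1}^t\frac{\rho_j(C_j)}{\rho_{j-1}(C_j)},$$
where a factor with zero denominator is set to 1.

**Lemma 1.** *For every policy $x$, $\mathbb E_x[L_t\mid h_{t-1},a_t]=L_{t-1}$. The density of $\mathbb P_\star$ with respect to $\mathbb P_q$ is $L_t$ on $h_t$ and $L_{t-1}$ on $(h_{t-1},a_t)$. In particular, $q$ is the conditional law of $a_t$ given $h_{t-1}$ under $\mathbb P_\star$.*

*Proof.* Given $(h_{t-1},a_t)$, the set $C_t$ is fixed, and the posterior probability of a fixed set is a martingale. This gives the first claim.

Let $f(h_t)=\int\prod_{j\le t}p_\theta(y_j\mid D_i,h_{j-1},a_j)\,\rho_0(d\theta)$. The density of $h_t$ is $f(h_t)\prod_{j\le t}x(a_j\mid h_{j-1})$ under $\mathbb P_x$, and $f(h_t)\rho_t(C_t)$ under $\mathbb P_\star$. It therefore suffices to show that
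$$L_t\prod_{j\le t}q(a_j\mid h_{j-1})=\rho_t(C_t).$$
This holds at $t=0$. Assume it at $t-1$. If $\rho_{t-1}(C_t)>0$, the new factors telescope. Otherwise both sides vanish, the right side because $\rho_t\ll\rho_{t-1}$. Integrating out $y_t$ gives the density on $(h_{t-1},a_t)$. ∎

For a bounded function $F$ of the trajectory, define the Bayes-optimal values and gaps by $v_F(h_T)=F(h_T)$ and
$$v_F(h,a)=\mathbb E[v_F(h,a,y)\mid h,a],\qquad v_F(h)=\max_{a\in S(h)}v_F(h,a),\qquad \Delta_F(h,a)=v_F(h)-v_F(h,a).$$
The expectation uses the posterior predictive law of $y$. Allowed actions have nonnegative gaps, and at least one has gap zero. We write $v_F$ for the value at the empty history.

For every policy, $v_F(h_t)+\sum_{j\le t}\Delta_F(h_{j-1},a_j)$ is a martingale. This yields the performance difference identity (Kakade and Langford, 2002):
$$\mathbb E_x\Big[F+\sum_{t=1}^T\Delta_F(h_{t-1},a_t)\Big]=v_F.\tag{1}$$
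Set
$$\Gamma=\sum_{t=1}^T\Delta_U(h_{t-1},a_t),\qquad Z=\min(\Gamma,1),\qquad r=\mathbb E_\star U-v_U.$$
The oracle is optimal for every $\theta$, so $r\ge0$.

**Lemma 2.** *Every policy $x$ satisfies $\mathbb E_x[U+Z]\le v_U$ and $R(x)\le r+2\,\mathbb E_xZ$.*

*Proof.* Equation (1) gives the first claim and $R(x)=r+\mathbb E_x\Gamma$. For each $t$,
$$\mathbb E_x\Big[\sum_{j\ge t}\Delta_U(h_{j-1},a_j)\,\Big|\,h_{t-1},a_t\Big]=v_U(h_{t-1})-\mathbb E_x[U\mid h_{t-1},a_t]\le1.$$
Apply this at the first step at which the running sum of gaps exceeds 1. The earlier gaps total at most 1, so $\mathbb E_x[\Gamma\mathbf 1_{\Gamma>1}]\le2\,\mathbb P_x(\Gamma>1)$. Hence $\mathbb E_x\Gamma\le2\,\mathbb E_xZ$. ∎

The next lemma constructs the new goal. In it, $W$ stands for the regret of later users. We consider two cases:

- *Exact:* $x=q$, $\ell=R(q)$, and $c=256$.
- *Approximate:* $x$ is any policy, $\varepsilon$ is its excess log loss, $\ell=(R(x)-220\varepsilon)^+$, and $c=1024$.

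**Lemma 3.** *In either case, for every bounded function $W$ of the trajectory there is a goal $(U',S')$ with $S'\subseteq S$ such that every policy $x'$ obeying $S'$ satisfies*
$$R'(x')+\mathbb E_{x'}W\ \ge\ \ell/c+\mathbb E_xW,$$
*where $R'$ denotes regret for $(U',S')$.*

*Proof.* Let $G_t=\sum_{j\le t}\Delta_W(h_{j-1},a_j)$ and $\xi=\ell/c-\mathbb E_xG_T$. By (1), we must show that
$$R'(x')+\mathbb E_{x'}W\ge v_W+\xi.\tag{2}$$
If $\xi\le0$, let $U'=0$ and let $S'(h)$ contain only the first allowed action with $\Delta_W(h,a)=0$. The left side of (2) then equals $v_W$. From now on assume $\xi>0$, so that $\ell>0$ and, in the approximate case, $\varepsilon<\infty$.

*Step 1: the goal.* Let $\kappa$ be the first $t$ with $L_t\ge4$, or $T$ if there is none, and let $K=\{L_\kappa\ge4\}$. Define
$$S'(h_{t-1})=\big\{a\in S(h_{t-1}):\ \Delta_W(h_{t-1},a)=0\ \text{ or }\ G_{t-1}+\Delta_W(h_{t-1},a)\le\tfrac12\big\},$$
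$$U'=\frac{U+Z+\min(L_\kappa,4)}{12}+\Big(\frac12-G_T\Big)^+.$$
Each $S'(h)$ is nonempty, $U'$ takes values in $[0,1]$, and $G_T\le\frac12$ on every trajectory that obeys $S'$.

*Step 2: the value of a competitor.* Let $x'$ obey $S'$. Lemma 1 and optional stopping give $\mathbb E_{x'}L_\kappa=1$. Combining this with Lemma 2 and (1) gives
$$\mathbb E_{x'}U'-\mathbb E_{x'}W\le\frac{v_U+1}{12}+\frac12-v_W.\tag{3}$$

*Step 3: the value of knowing $\theta$.* Consider an agent that follows the original $\pi_\theta$ as long as $t\le\kappa$ and the prescribed action lies in $S'$. From the first time either condition fails, it takes allowed actions with $\Delta_W=0$. This agent obeys $S'$.

Couple it with the original oracle until it stops following $\pi_\theta$. On the oracle's trajectory, define
$$F=\frac{(U+Z)\mathbf 1_{K^c}+\min(L_\kappa,4)}{12}+\frac12\le1,\qquad Y=\min(2G_\kappa,1).$$
If $G_\kappa\le\frac12$, the two trajectories agree through step $\kappa$, and on $K^c$ they agree entirely. The agent's total of $W$-gaps is $G_\kappa$, so it earns at least $F-G_\kappa$. If $G_\kappa>\frac12$, it earns at least $0\ge F-1$. In both cases it earns at least $F-Y$.

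Now let
$$X=(Z+L_\kappa-1)\mathbf 1_{K^c}+2\cdot\mathbf 1_K.$$
Since $U\le1$, we have $F\ge(U+X+1)/12+\frac12$. The oracle for $(U',S')$ does at least as well as our agent. Subtracting (3) therefore gives
$$R'(x')+\mathbb E_{x'}W\ \ge\ v_W+\frac{r+\mathbb E_\star X}{12}-\mathbb E_\star Y.\tag{4}$$

*Step 4: change of measure.* Let $\widetilde{\mathbb P}$ have density $L_T$ with respect to $\mathbb P_x$. By Lemma 1 it is a probability measure. The variable $X$ is determined by $h_\kappa$, and $\mathbb E_xL_\kappa=1$, so
$$\mu:=\widetilde{\mathbb E}X=\mathbb E_x[L_\kappa X-(L_\kappa-1)]=\mathbb E_x\Big[\big(L_\kappa Z+(L_\kappa-1)^2\big)\mathbf 1_{K^c}+(L_\kappa+1)\mathbf 1_K\Big].\tag{5}$$
Because $Z\in[0,1]$ and $u+(u-1)^2\ge\frac34$ for all $u$, we obtain $\mu\ge\frac34\mathbb E_xZ$. Lemma 2 and $r\ge0$ then give
$$r+\mu\ge\tfrac38R(x).\tag{6}$$
Also, $L_{t-1}<4$ whenever $t\le\kappa$. Hence
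$$\widetilde{\mathbb E}Y\le2\sum_{t=1}^T\mathbb E_x\big[L_{t-1}\mathbf 1_{t\le\kappa}\,\Delta_W(h_{t-1},a_t)\big]\le8\,\mathbb E_xG_T.\tag{7}$$

In the exact case, $\widetilde{\mathbb P}=\mathbb P_\star$ by Lemma 1. By (6) and (7), the right side of (4) is at least
$$v_W+\frac{R(q)}{32}-8\,\mathbb E_qG_T=v_W+8\xi,$$
which proves (2).

*Step 5: the approximate case.* Let $p_\star$ and $\tilde p$ be the densities of $\mathbb P_\star$ and $\widetilde{\mathbb P}$. By Lemma 1, their ratio is $\prod_tq(a_t\mid h_{t-1})/x(a_t\mid h_{t-1})$, so $\mathrm{KL}(\mathbb P_\star\|\widetilde{\mathbb P})=\varepsilon$. Put $\delta=\sqrt{p_\star}-\sqrt{\tilde p}$. Squared Hellinger distance is at most KL divergence, so $\int\delta^2\le\varepsilon$.

On $K^c$ we have $L_\kappa X^2\le2L_\kappa Z+8(L_\kappa-1)^2$, and on $K$ we have $L_\kappa X^2=4L_\kappa$. Comparing with (5) gives $\widetilde{\mathbb E}X^2\le8\mu$.

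Expand $p_\star=\tilde p+2\delta\sqrt{\tilde p}+\delta^2$. Cauchy–Schwarz and $X\ge-1$ give
$$\mathbb E_\star X\ge\mu-2\sqrt{8\mu\varepsilon}-\varepsilon\ge\frac\mu2-17\varepsilon.$$
Since $p_\star\le2\tilde p+2\delta^2$ and $0\le Y\le1$, equation (7) gives $\mathbb E_\star Y\le16\,\mathbb E_xG_T+2\varepsilon$. By (6), the right side of (4) is at least
$$v_W+\frac{R(x)}{64}-\frac{41}{12}\varepsilon-16\,\mathbb E_xG_T\ \ge\ v_W+16\xi,$$
where we used $41/12\le220/64$ and $\ell>0$. This proves (2). ∎

### A.2 Summing over Users

Fix $g$. For every value of $D_i$, let $x$ and $\ell_i(D_i)$ be as in Lemma 3 for the goal $g(D_i)$. We use the exact case for Theorem 1. For Theorem 2 we use the approximate case, with $x$ the policy of the given algorithm.

Define bounded functions backward from $J_{P+1}=0$ by
$$W_i(h_T)=\mathbb E_{s_{i+1}}J_{i+1}(D_i,h_T,s_{i+1}),\qquad J_i(D_i)=\ell_i(D_i)/c+\mathbb E_xW_i.$$
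Then $c\,\mathbb EJ_1(D_1)=\mathbb E\sum_i\ell_i(D_i)$, where the data are generated by our algorithm under $g$. Let $g'(D_i)$ be the goal that Lemma 3 provides for $W=W_i$.

Now run any algorithm $\mathrm{Alg}'$ against $g'$ and condition on its private randomness. Given $D_i$, it serves user $i$ with some policy $x'_i$ that obeys the constraints of $g'(D_i)$. Lemma 3 gives
$$R'_i(x'_i)+\mathbb E[J_{i+1}(D_{i+1})\mid D_i]\ge J_i(D_i).$$
Taking expectations and summing over $i$ yields $\mathrm{BR}(\mathrm{Alg}',g')\ge\mathbb EJ_1(D_1)$.

In the exact case, the right side is $\mathrm{BR}(\mathrm{CTS},g)/256$, which proves Theorem 1. In the approximate case, it is at least $\big(\mathrm{BR}(\mathrm{Alg},g)-220\,\mathbb E\sum_i\varepsilon_i\big)/1024$, which proves Theorem 2. ∎

If the regret of user $i$ has weight $\omega_i\ge0$, replace $\ell_i$ by $\omega_i\ell_i$ in the definition of $J_i$. Apply Lemma 3 to $W_i/\omega_i$ when $\omega_i>0$, and use the single-action goal from its proof when $\omega_i=0$. The rest of the argument is unchanged.

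## Appendix B. Linear Outcome Model

We use the following form of entropy decay along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). For any law $\nu$ on $\mathbb R^M$, any $b\in\mathbb R^M$, and any $w>0$,
$$\mathrm{KL}\big(\nu*\mathcal N(0,I)\,\big\|\,\mathcal N(b,(1+w^2)I)\big)\le\frac{w^2}{1+w^2}\,\mathrm{KL}\big(\nu\,\big\|\,\mathcal N(b,w^2I)\big).\tag{8}$$

**Upper bound.** Fix a user and keep the notation of Appendix A.1. Let $\Sigma$ be $\lambda I$ plus the sum of $\phi\phi^\top$ over all steps before step $t$, including those of earlier users. Put $w_t^2=\phi_t^\top\Sigma^{-1}\phi_t$. Under $\rho_{t-1}$, the vector $(\phi_t^\top\theta_m)_{m\le M}$ is Gaussian with covariance $w_t^2I$.

Let $\Lambda=\log(2PA^T)$. Let $\sigma$ be the first $t\le T$ with $L_{t-1}\ge2$ or $\rho_{t-1}(C_t)<e^{-\Lambda}$, and set $\sigma=T+1$ if there is none. Stop the trajectory just after $a_\sigma$, keeping all of it if $\sigma=T+1$. By Lemma 1, the stopped laws under $\mathbb P_\star$ and $\mathbb P_q$ have likelihood ratio $L_{\sigma-1}$. Their total variation distance is $\tau=\mathbb E_q(L_{\sigma-1}-1)^+$.

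Under $\mathbb P_\star$, the pair $(h_{t-1},a_t)$ has density $f(h_{t-1})\rho_{t-1}(C_t)$. For each of the $A^t$ action sequences, $f$ integrates to 1 over the outcomes. Therefore
$$\mathbb P_\star\big(\exists t:\rho_{t-1}(C_t)<e^{-\Lambda}\big)\le\sum_{t=1}^TA^te^{-\Lambda}\le\frac1P.$$
Splitting according to the reason for stopping, and using $u\le2(u-1)$ for $u\ge2$, we obtain
$$R(q)\le\mathbb E_q\big[(L_T-1)^+\mathbf 1_{\sigma>T}\big]+\mathbb E_q\big[L_{\sigma-1}\mathbf 1_{\sigma\le T,\ L_{\sigma-1}\ge2}\big]+\frac1P\le2\tau+\frac1P.$$

Given $(h_{t-1},a_t)$, the parameter has law $\rho_{t-1}(\cdot\mid C_t)$ for the oracle and $\rho_{t-1}$ for CTS. The KL divergence between these laws is $\log(1/\rho_{t-1}(C_t))$, which is at most $\Lambda$ when $t<\sigma$. The two resulting laws of $y_t$ have likelihood ratio $L_t/L_{t-1}$. By data processing and (8), on $\{t<\sigma\}$,
$$\mathbb E_\star\Big[\log\frac{L_t}{L_{t-1}}\,\Big|\,h_{t-1},a_t\Big]\le\frac{\Lambda w_t^2}{1+w_t^2}\le\Lambda\log(1+w_t^2).$$
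This also holds when $w_t=0$, since the two laws then coincide. Pinsker's inequality, together with $L_{t-1}<2$ for $t<\sigma$, gives
$$2\tau^2\le\mathbb E_\star\log L_{\sigma-1}\le2\Lambda\,\mathbb E_q\sum_{t=1}^T\log(1+w_t^2).$$

Each step multiplies $\det\Sigma$ by $1+w_t^2$, and the final trace of $\Sigma$ is at most $\lambda d+N$. The sum of $\log(1+w_t^2)$ over all users and steps is thus at most $d\log(1+N/(\lambda d))$. Summing over users and applying Cauchy–Schwarz yields
$$\mathrm{BR}(\mathrm{CTS},g)\le1+2\sqrt{P\Lambda\,d\log\big(1+N/(\lambda d)\big)}.$$
Since $P\Lambda=N\log A+P\log2P$, this is the stated bound.

**Lower bound.** Label the actions $\pm1$ and let $k=T-1$. Set $\phi_t=0$ for $t\le k$. Let $\phi_T=e_j$, where $j$ cycles through $[d]$ as users arrive.

Given $D_i$, write $[\theta_m]_j=b_m+s\zeta_m$, where $b_m$ is the posterior mean and the $\zeta_m$ are independent standard Gaussians. At most $P/d$ earlier users had the same $j$, so $s^2\ge1/(1+P/d)\ge d/(2P)$. Give user $i$ the unconstrained utility
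$$U=\mathbf 1\Big\{\sum_{m=1}^ka_m\big([y_T]_m-b_m\big)>0\Big\}.$$

The first $k$ outcomes are pure noise, so every algorithm earns $\frac12$ in expectation. By choosing $a_m=\operatorname{sign}\zeta_m$, the oracle earns $\mathbb E\,\Phi\big(s\sum_{m\le k}|\zeta_m|/\sqrt k\big)$, where $\Phi$ is the standard Gaussian distribution function.

By the Paley–Zygmund inequality, $\sum_{m\le k}|\zeta_m|\ge k/\sqrt{2\pi}$ with probability at least $1/(2\pi)$. Since $dk\le P$, the regret for each user is at least a universal constant times $\sqrt{dk/P}$. Summing over users and using $k\ge T/2$ completes the proof of Theorem 3. ∎

## Appendix C. Baseline Lower Bounds

In both constructions the actions are labeled 0 and 1, and there are no contexts.

### C.1 PSRL

Let $n=4P^2$ and $\eta=1/(4P)$, and let $\theta$ be uniform on $\{0,1\}^n$. The first outcome is $y_1=(j,b)$, where $j$ is uniform on $[n]$ and $b$ equals $\theta_j$ flipped with probability $\eta$. The second outcome is $y_2=\theta_j$. This is an MDP whose state is the latest outcome.

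Take $U=\mathbf 1\{a_2=y_2\}$. The oracle earns 1, while PSRL plays $a_2=\tilde\theta_j$ whatever the value of $b$. With probability at least $3/4$, no earlier user had index $j$, and PSRL is then wrong with probability $1/2$. Its regret is at least $3P/8$.

To bound $\mathrm{BR}^\star$, fix any data and any goal $(U,S)$. For each allowed first action $a$, let
$$F_\theta(a)=\frac1n\sum_{j=1}^n\ \max_{a'\in S(a,(j,\theta_j))}U\big(a,(j,\theta_j),a',\theta_j\big).$$
The coordinates of $\theta$ are independent under the posterior, so $F_\theta(a)$ has variance at most $1/(4n)$. The oracle earns at most $(1-\eta)\max_aF_\theta(a)+\eta$.

Consider the policy that picks $\hat a$ to maximize $\mathbb EF_\theta(a)$ and then acts as if $y_2$ will equal $b$. It earns at least $(1-\eta)F_\theta(\hat a)$. Its regret is therefore at most
$$\eta+\sum_a\mathbb E\big|F_\theta(a)-\mathbb EF_\theta(a)\big|\le\eta+\frac1{\sqrt n}\le\frac1P.$$
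Summing over users gives $\mathrm{BR}^\star\le1$.

### C.2 Per-Step Thompson Sampling

Let $\theta$ be uniform on $\{0,1\}$. All outcomes are blank, except that $y_T=\theta$ when $a_1=\dots=a_T$. Let $k$ be the length of the initial run of equal actions. Take $U=1/(2k)$ if $k<T$, and $U=\mathbf 1\{a_1=y_T\}$ if $k=T$. The oracle earns 1.

While the run is unbroken, $\pi_{\tilde\theta}$ continues it exactly when $\tilde\theta=a_1$. Until $\theta$ is revealed, per-step TS thus completes a run with probability $2^{-(T-1)}\le1/(2P)$ for each user. With probability at least $1/2$ it completes none, and every user then has utility at most $1/2$. Its regret is at least $P/4$.

To bound $\mathrm{BR}^\star$, run PSRL against any goal process. Until $\theta$ is revealed, its action sequence has the same law as the oracle's. The utility of a nonconstant sequence does not depend on $\theta$. The regret for a user is therefore at most the probability that PSRL plays a constant sequence, which is the probability that this user reveals $\theta$. Once $\theta$ is revealed, the regret is zero. Hence $\mathrm{BR}^\star\le1$, which completes the proof of Theorem 4. ∎
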